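# Measuring Habituation and Deskilling in Finite-State Decision-Makers: The Minimax Error of an Arbitrary Trial Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Baiocchi (2026) describe repeated exposure to algorithm assistance through four effects: global, immediate, habituation, and skilling. We determine how accurately a given trial design can estimate them. We assume that outcomes are bounded and that their population mean is an arbitrary mixture of time-homogeneous Markov responses with $k$ hidden states. Here $k$ is known, and the transitions are those of a continuous-time chain, or limits of these. Learning rates are unrestricted.

To each design and time point we attach a number $\sigma$, computed by linear algebra. Under any design, even an adaptive one, some effect has minimax root mean squared error at least $c_k\sigma/\sqrt{\log(e/\sigma)}$. If schedules are assigned independently and the hazard of a first switch is bounded away from one, explicit linear estimators attain order $\sigma$ for all four.

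Fix a small accuracy, to be met at each of $T$ decisions. A trial that randomizes individual decisions then needs $\exp(\Theta(T^{k/(k+2)}))$ decision-makers, however it is analyzed. A double wedge with harmonically distributed switch times needs $\Theta(\log T)$, which is optimal. We also determine how far past the end of a trial the effects can be forecast. The exponents come from a uniform bound for $k$-state Markov semigroups on the sector $|\arg z|\le\pi/k$, together with a partial converse.

## 1 Introduction

### 1.1 Motivation

A clinician who uses a decision support tool for months may come to lean on it, tune it out, or lose practice at deciding alone. To measure such changes, Wang and Baiocchi (2026) propose a stepped double wedge trial, in which some decision-makers have assistance switched on once and others have it switched off once. Their analysis leaves the dependence on past exposure unrestricted. Each time point therefore needs its own arms, and a trial with $T$ decisions per person needs at least $2T$ people.

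Three questions remain. First, 52 of the 274 trials in their review randomize individual decisions. They show that the usual estimator is biased in such trials, but could a better estimator recover the effects? Second, can a trial manage with far fewer decision-makers than time points? Third, what does a trial reveal about exposures longer than the trial itself, a problem they leave for future work?

Any progress needs an assumption that links different exposure histories. We assume that behavior is driven by a few hidden states, such as levels of trust or skill. Every person may have different transition rates, however fast or slow, and may perform differently in each state. In this model the three questions are special cases of one theorem.

### 1.2 Contributions

All statistical results assume the $k$-state model of Section 3 and concern population-level effects.

1. **We characterize the minimax error of a design (Section 4).** For the worst of the four effects, it is governed by a computable index that depends only on when people first switch. The lower bound holds for every design. For regular designs, an explicit estimator matches it up to the square root of a logarithm.
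2. **We find an order-optimal design (Section 5).** Every design is nearly matched by a double wedge. At fixed small accuracy, a harmonic double wedge needs $\Theta(\log T)$ people, and no design needs fewer.
3. **We evaluate the common alternatives (Section 6).** Decision-level randomization needs $\exp(\Theta(T^{k/(k+2)}))$ people, which is $\exp(\Theta(\sqrt T))$ already for two states. With $N$ people, some design forecasts all four effects consistently at exposure $h\ge 2T$ exactly when $h=o(T\min\{T,\log N\}^{2/k})$.

## 2 Related Work

The estimands and the double wedge are due to Wang and Baiocchi (2026), who build on Basse, Ding and Toulis (2023). Both papers optimize an allocation for fixed difference-in-means estimators, without a behavioral model. We use a model and optimize over estimators as well. Raji and Liu (2025) study how adaptation biases trials of algorithm assistance, and Li, Lu and Yin (2023) fit hidden Markov models of trust. Other approaches to long-run effects fit an exponential learning curve (Hohnhold et al., 2015), observe the Markov state (Tran et al., 2024), or bound the mixing time (Hu and Wager, 2023). We do none of these.

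The closest mathematical work is Brown and Grabovsky (2024). They obtain the exact error exponent for extrapolating a completely monotone function from an interval, by comparison with a Hardy-space problem. This corresponds to $k=2$ with data spread over an interval; see also Trefethen (2020). Our comparison covers every $k$ and every finite set of weighted observation times, with a non-asymptotic loss.

Pairing a linear estimator with a two-point lower bound is standard (Donoho, 1994; Polyanskiy and Wu, 2019), as is the use of Blaschke products in such extremal problems (Fisher and Micchelli, 1980). For $k=2$, our $\log N$ forecast factor parallels the unseen-species horizon of Orlitsky et al. (2016). The exponent $1/2$ parallels the approximation of $x^n$ in degree $\sqrt n$ (Newman and Rivlin, 1976).

The angle $\pi/k$ for the *eigenvalues* of a $k$-state chain, and the polygon argument that we reuse, are due to Dmitriev and Dynkin (1946). We need a bound on the semigroup itself, uniform over all rates and valid on the critical rays. We have not found that bound in the literature.

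## 3 Notation, Setup, and Assumptions

There are $N$ decision-makers, each making $T\ge2$ decisions, and $Z_{it}=1$ means that decision $t$ of person $i$ is assisted. As in Wang and Baiocchi (2026), there is no anticipation and no interference between people. We absorb the mediating decision into the potential outcome $Y_{it}(\mathbf z^{\le t})\in[0,1]$, which is also defined for $t>T$. People are independent draws from a population. Write $m(\mathbf z^{\le t})=\mathbb E\,Y_{it}(\mathbf z^{\le t})$.

For $a,b\in\{0,1\}$, let $m_{ab}(u)=m(a,\dots,a,b)$, with $u$ copies of $a$. At time $t=h+1$, the global, immediate, habituation, and skilling effects are

$$
\begin{aligned}
\tau_t&=m_{11}(h)-m_{00}(h), &\delta_t&=m_{01}(h)-m_{00}(h),\\
\Delta_t&=m_{11}(h)-m_{01}(h), &\lambda_t&=m_{10}(h)-m_{00}(h).
\end{aligned}
$$

A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. Fix $k\ge2$, and let $\mathcal P_k$ be the closure of $\{e^Q:Q\text{ a }k\times k\text{ generator}\}$. A *type* consists of an initial distribution $\nu$ on $k$ states, transition matrices $P_0,P_1\in\mathcal P_k$, and mean outcomes $c_0,c_1\in[0,1]^k$.

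**Assumption 3.1 ($k$-state adaptation).** There is a probability distribution $\mu$ on types such that, for every history,

$$
m(z_1,\dots,z_t)=\int \nu P_{z_1}\cdots P_{z_{t-1}}c_{z_t}\,d\mu .
$$

The assumption constrains means only. It holds in a *hidden Markov population*, where each person draws a type, follows its chain, and produces conditionally independent Bernoulli outcomes. It also holds when the chains describe different skills of one person and each case calls on a random skill. The restriction to $\mathcal P_k$ excludes behavior such as deterministic alternation. For $k=2$ it requires only that the second eigenvalue be nonnegative.

**Example 3.1.** The automation bias, alert fatigue, and calibrated reliance processes of Wang and Baiocchi (2026) satisfy Assumption 3.1 with $k=2$, provided clipping is inactive for $S\in[0,1]$. Their mean outcomes are affine in $\mathbb E S_{it}$. This is the probability of state 1 in a chain that starts at 0 and redraws its state with probability $1-\rho$ at each step. The redrawn state is 1 with probability $z$, or $z(1-\mu_A)$ under alert fatigue. All parameters may vary between people.

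A *design* is any randomized rule that chooses assignments from the data observed so far. For $1\le u\le T-1$, define:

- $n^a_u$, the expected number of people whose first $u$ assignments equal $a$ and whose next equals $1-a$;
- $\bar n^a_u$, the expected number whose first $u+1$ assignments all equal $a$.

For an adaptive design, these expectations are taken under the *null population*, in which all outcomes are independent fair coins.

**Definition 3.1 (Regular design).** For $0<\beta\le1$, a design is *$\beta$-regular* if schedules are drawn independently from one fixed distribution and $\bar n^a_u\ge\beta n^a_u$ for all $a,u$.

**Definition 3.2 (Minimax error).** For a given design and $\theta\in\{\tau,\delta,\Delta,\lambda\}$, let

$$
R_t(\theta)=\inf_{\hat\theta}\ \sup\ \big(\mathbb E(\hat\theta-\theta_t)^2\big)^{1/2},\qquad R_t=\max_\theta R_t(\theta).
$$

The supremum is over populations satisfying Assumption 3.1. Estimators may use all trial data.

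Throughout, $c_k$ and $C_k$ are positive constants that depend only on $k$ and may change from line to line.

## 4 How accurate can a design be? A computable index

**Definition 4.1 (Design index).** Let $h\ge1$, and let $n=(n_u)$ be a nonnegative vector. For $u,v$ in its support, put

$$
w_u=(u/h)^{k/2},\qquad x_u=\frac{w_u-1}{w_u+1},\qquad K_{uv}=\frac1{1-x_ux_v}.
$$

Define the weights and the index by

$$
\alpha=\big(K+\operatorname{diag}(1/n_u)\big)^{-1}\mathbf 1,\qquad \sigma_h(n)=\Big(1-\sum_u\alpha_u\Big)^{1/2}.
$$

If $n=0$, set $\sigma_h(n)=1$. The index of a design is $\sigma_h^*=\max\{\sigma_h(n^0),\sigma_h(n^1)\}$.

The index lies in $(0,1]$. It is the posterior standard deviation at $h$ in a Gaussian process regression with kernel $K$ and $n_u$ unit-variance observations at $u$.

Let $\alpha^a$ be the weights for $n^a$. Put $n^{ab}_u=n^a_u$ if $b\ne a$, and $n^{aa}_u=\bar n^a_u$. We estimate the four means by

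$$
\hat m_{ab}(h)=\frac12+\sum_{u:\,n^a_u>0}\frac{\alpha^a_u}{n^{ab}_u}\sum_{i=1}^N\mathbf 1\{\mathbf Z_i^{\le u+1}=(a,\dots,a,b)\}\Big(Y_{i,u+1}-\frac12\Big), \tag{1}
$$

and the effects by the corresponding differences. Write $\Psi(\sigma)=\sigma/\sqrt{\log(e/\sigma)}$, an increasing function on $(0,1]$.

**Theorem 4.1 (Minimax error of a design).** Let $h\ge1$ and $t=h+1$, within or beyond the trial.

(a) Every design satisfies

$$
R_t(\lambda)\ge c_k\Psi(\sigma_h(n^1)),\qquad \min\{R_t(\delta),R_t(\Delta)\}\ge c_k\Psi(\sigma_h(n^0)),
$$

even if the supremum is restricted to hidden Markov populations. Over the full model, also $R_t(\tau)\ge c_k\Psi(\sigma_h(\bar n^a))$ for $a=0,1$.

(b) Under a $\beta$-regular design, each of the four estimators formed from (1) has root mean squared error at most $\max\{M_k,\sqrt{8/\beta}\}\,\sigma_h^*$, with $M_k$ as in Theorem 4.2.

In particular, every $\beta$-regular design satisfies

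$$
\frac{c_k\,\sigma_h^*}{\sqrt{\log(e/\sigma_h^*)}}\ \le\ R_t\ \le\ \frac{C_k}{\sqrt\beta}\,\sigma_h^* .
$$

*Proof.* See Appendix A.4.

The power $k/2$ in Definition 4.1 maps the sector $|\arg z|\le\pi/k$ onto a half-plane. The next theorem explains why this sector is the right one.

**Theorem 4.2 (Response curves of $k$-state chains).**

(i) There is $M_k<\infty$ such that $\|e^{zQ}\|_{\infty\to\infty}\le M_k$ for every $k\times k$ generator $Q$ and every $z$ with $|\arg z|\le\pi/k$. One may take $M_2=3$.

(ii) There is $A_k\ge4$ with the following property. Let $L\ge1$, and let $f$ be a real rational function such that $|f|\le1$ on $\operatorname{Re}w\ge0$ and

$$
|yf'(iy)|\le L(y+1/y)\qquad(y>0). \tag{2}
$$

Put

$$
\psi(w)=\frac{16w^2}{(1+w)^4},\qquad g(v)=\psi(v^{k/2})f(v^{k/2}),\qquad \kappa=\frac1{A_k\sqrt L}.
$$

For every $h>0$ there is a random pair $(Q,c)$ such that

$$
\mathbb E\,(e^{uQ}c)_0=\tfrac12+\kappa\,g(u/h)\qquad(u\ge0).
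$$

Here $Q$ generates the cycle $x\mapsto x+1$ on $\mathbb Z/k\mathbb Z$, with the same rate in every state, and $c\in[0,1]^k$ has average entry $1/2$.

*Proof.* See Appendices A.1 and A.2.

## 5 Which design should be run? A harmonic double wedge

By a *double wedge* we mean a design that assigns schedules independently, each with at most one switch. Such designs lose almost nothing.

**Corollary 5.1 (One switch suffices).** For every design there is a double wedge, with the same $N$ and $T$, whose minimax errors satisfy $R_t'\le C_kR_t\sqrt{\log(e/R_t)}$ for all $t\ge2$.

*Proof.* See Appendix A.5.

**Definition 5.1 (Harmonic double wedge).** Assign each person independently, with probability $1/4$ each, to always assisted, never assisted, onset, or offset. In the last two arms, switch after $u$ decisions with probability proportional to $1/u$, for $1\le u\le T-1$.

**Theorem 5.1 (Optimal sample size).** There is $\varepsilon_k>0$ such that the following hold for $0<\varepsilon\le\varepsilon_k$.

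(a) The harmonic double wedge has $R_t\le\varepsilon$ for every $2\le t\le T$ once $N\ge C_k\,\varepsilon^{-2}\log^2(1/\varepsilon)\log T$.

(b) Any design with this guarantee has $N\ge c_k\,\varepsilon^{-2}\log T/\log(1/\varepsilon)$.

*Proof.* See Appendix A.5.

When $N$ is small relative to $T$, most switch times are assigned to nobody. The weights in (1) fill these gaps from other exposures.

## 6 Comparing the harmonic double wedge to alternatives

Table 1 collects the results of Sections 5 and 6.

| Design | Decision-makers needed |
|---|---|
| Parallel groups, or crossover at one fixed time | no number suffices |
| Decision-randomized | $\exp(\Theta(T^{k/(k+2)}))$ |
| Double wedge, uniform switch times | $\Theta(T)$ |
| Harmonic double wedge | $\Theta(\log T)$, optimal |

**Table 1.** Sample size for $R_t\le\varepsilon$ at every $2\le t\le T$, under Assumption 3.1, for fixed $k$, fixed small $\varepsilon$, and $T\to\infty$.

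### 6.1 The cost of randomizing individual decisions

**Theorem 6.1.** Let the $Z_{it}$ be independent Bernoulli$(p)$ variables, with $p\in(0,1)$ fixed. There are $\varepsilon_k>0$ and $c_p>0$ such that the following hold.

(a) If $T$ is large and $N\le\exp(c_pT^{k/(k+2)})$, then $R_T(\theta)\ge\varepsilon_k$ for each of the four effects. The same lower bound holds for the averaged global effect $T^{-1}\sum_{t\le T}\tau_t$.

(b) For every $\varepsilon>0$ there is $C_{k,p,\varepsilon}$ such that $N\ge\exp(C_{k,p,\varepsilon}T^{k/(k+2)})$ gives $R_t\le\varepsilon$ for all $2\le t\le T$.

*Proof.* See Appendix A.6.

So no reanalysis removes the bias found by Wang and Baiocchi (2026) uniformly over the model, unless the trial is enormous. On the other hand, finitely many states do improve on inverse probability weighting, whose weights grow exponentially in $T$. The hard populations forget faster than they learn, a feature absent from the processes in Example 3.1.

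### 6.2 Few or evenly spread switch times

The *uniform double wedge* is Definition 5.1 with $u$ drawn uniformly.

**Proposition 6.1.**

(a) If first switches occur only at exposures $u_1,\dots,u_d$, then for every $N$,

$$
\sigma_h^*\ge\prod_{j=1}^d\Big|\tanh\Big(\frac k4\log\frac{u_j}h\Big)\Big| .
$$

In particular, if $d\le1$ and $T\ge5$, some $h\le T-1$ has $\sigma_h^*\ge1/3$.

(b) The uniform double wedge has $(\sigma_h^*)^2\le4(T-1)/N$ for all $h\le T-1$, and $(\sigma_1^*)^2\ge(4+8N/(T-1))^{-1}$.

*Proof.* See Appendix A.6.

### 6.3 Forecasting past the end of the trial

**Theorem 6.2.** Let $T\ge3$, $N\ge2$ and $h\ge2T$, and put $I=(T/h)^{k/2}\min\{T,\log N\}$. Every design has $R_{h+1}\ge c_ke^{-5I}$. The uniform double wedge has $R_{h+1}\le C_ke^{-c_kI}$. Hence all four effects can be forecast consistently if and only if

$$
h=o\big(T\min\{T,\log N\}^{2/k}\big).
$$

*Proof.* See Appendix A.6.

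## 7 Considerations for implementation

**Calendar drift.** Suppose that an arbitrary shock, common to all histories, is added to the mean at each time, with outcomes still in $[0,1]$. If $n^0=n^1$, all four estimators in (1) use the same weights. The shocks then cancel in expectation, and Theorem 4.1(b) is unchanged. This covers both double wedges above. Drift in the transitions is not covered.

**Planning a trial.** Only $k$ and the design are needed to compute the weights and the index, so candidate designs can be compared before enrollment. Overstating $k$ preserves the guarantee. For $k=2$, the harmonic double wedge has root mean squared error at most $3\sigma_h^*$. For $k\ge3$, our proof obtains $M_k$ by compactness and gives no numerical value.

## 8 Conclusion

Under finite-state adaptation, the worst-case accuracy of a regular trial is determined, up to the square root of a logarithm, by how long people keep their initial assignment. Spreading these durations evenly on a logarithmic scale gives the optimal sample size in $T$. Randomizing each decision makes long durations too rare.

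Two gaps remain. We do not know whether the logarithmic factor in Theorem 4.1 is necessary. Also, the characterization concerns the worst of the four effects. The global effect alone can be easier, since it needs no switch, and our lower bound for it uses the full model rather than hidden Markov populations.

## Appendix A: Proofs

Besides textbook complex analysis and testing inequalities, we use three classical results.

- **Markov's inequality.** A polynomial $q$ of degree at most $d$ satisfies $\max_J|q'|\le2d^2|J|^{-1}\max_J|q|$ on any interval $J$.
- **Hardy's inequality** (Hardy et al., 1952, Theorem 341). For $\phi\ge0$ on $(0,\infty)$, $\iint\phi(y)\phi(y')/\max(y,y')\,dy\,dy'\le4\int\phi^2$.
- **The matrix-forest theorem** (Chebotarev and Agaev, 2002). For a generator $Q$, every entry of $\operatorname{adj}(sI-Q)$ is a polynomial in $s$ with nonnegative coefficients.

Write $\chi=e^{2\pi i/k}$.

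### A.1 The sector bound

*Proof of Theorem 4.2(i).* For $k=2$, we have $e^{zQ}=P+e^{-rz}(I-P)$ with $P$ stochastic and $r\ge0$. Its norm is at most 3 when $\operatorname{Re}z\ge0$. Assume now that $k\ge3$.

Eigenvalues of $Q$ have nonpositive real part. Write a nonzero eigenvalue in the closed upper half-plane as $\Lambda=|\Lambda|\,ie^{i\varphi}$ with $0\le\varphi\le\pi/2$. We call $\varphi$ the *angle* of $\Lambda$ and of its conjugate.

**Step 1: every angle is at least $\pi/k$.** Let $Qv=\Lambda v$ with $v\neq0$ and $\varphi<\pi/2$. Let $\Pi\subset\mathbb C$ be the convex hull of the coordinates of $v$. Since $e^{sQ}$ is stochastic, $e^{s\Lambda}\Pi\subset\Pi$ for $s\ge0$. So $\Pi$ contains a spiral around 0, and 0 is an interior point.

List the $l\le k$ vertices counterclockwise. Write the ratio of vertex $j+1$ to vertex $j$ as $\rho_je^{i\gamma_j}$, with $\gamma_j\in(0,\pi)$. Then $\prod\rho_j=1$ and $\sum\gamma_j=2\pi$.

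Normalize vertex $j$ to be 1. The spiral $e^{s\Lambda}$ stays to the left of the edge from 1 to $\rho_je^{i\gamma_j}$. Letting $s\downarrow0$ gives $\operatorname{Im}\big((\rho_je^{-i\gamma_j}-1)\Lambda\big)\ge0$, that is,

$$
\rho_j\cos(\gamma_j-\varphi)\ge\cos\varphi>0. \tag{3}
$$

In particular $|\gamma_j-\varphi|<\pi/2$. Take logarithms, sum over $j$, and use $(\log\cos)''\le-1$:

$$
l\log\cos\varphi\le l\log\cos(2\pi/l-\varphi)-\tfrac12\sum_j(\gamma_j-2\pi/l)^2. \tag{4}
$$

Hence $|2\pi/l-\varphi|\le\varphi$, and $\varphi\ge\pi/l\ge\pi/k$.

**Step 2: a nearly critical angle forces a nearly uniform cycle.** Take a sequence of generators with eigenvalues whose angles tend to $\pi/k$. Rescale so that $|\Lambda|=1$. Eventually $l=k$, so every coordinate of $v$ is a vertex. By (4), $\gamma_j\to2\pi/k$. By (3), $\liminf\rho_j\ge1$, and so $\rho_j\to1$. After relabeling states and normalizing, $v_j\to\chi^j$.

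Row $j$ of the eigenvalue equation reads

$$
\Lambda=\sum_{s=1}^{k-1}Q_{j,j+s}\,(v_{j+s}/v_j-1),
$$

with indices modulo $k$. Each bracket has a real part with a strictly negative limit, so the entries of $Q$ stay bounded. Since $\chi^s-1=2\sin(\pi s/k)\,ie^{i\pi s/k}$, every limit point satisfies

$$
1=\sum_{s=1}^{k-1}2Q_{j,j+s}\sin(\pi s/k)\,e^{i\pi(s-1)/k}.
$$

The imaginary part forces $Q_{j,j+s}=0$ for $s\ge2$, and then $Q_{j,j+1}=1/(2\sin(\pi/k))$. The sequence therefore converges to a uniform cycle, which has $k$ distinct eigenvalues. All matrices close to it are diagonalizable with bounded condition number.

It follows that there are $\eta\in(0,\pi/2-\pi/k)$ and $C_k$ such that every generator having an angle below $\pi/k+\eta$ is diagonalizable with condition number at most $C_k$. Otherwise, counterexamples with $\eta\to0$ and $C_k\to\infty$ would contradict the previous paragraph. By Step 1, $\operatorname{Re}(z\Lambda)\le0$ for every eigenvalue when $|\arg z|\le\pi/k$. Such generators thus satisfy $\|e^{zQ}\|\le C_k$.

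**Step 3: all angles are at least $\pi/k+\eta$.** Let $p(s)=\det(sI-Q)=\prod_j(s-\Lambda_j)$. The rows of $\operatorname{adj}(sI-Q)$ sum to $p(s)/s$, because $Q\mathbf 1=0$. The matrix-forest theorem then gives

$$
\|(sI-Q)^{-1}\|\le\frac{p(|s|)}{|s|\,|p(s)|}\le\frac1{|s|}\prod_j\frac{|s|+|\Lambda_j|}{|s-\Lambda_j|}.
$$

Put $\vartheta=\pi/2+\pi/k+\eta/2$. If $|\arg s|\le\vartheta$, the angle between $s$ and any nonzero $\Lambda_j$ is at least $\eta/2$. Each factor in the product is then at most $1/\sin(\eta/4)$, so the resolvent norm is at most $C_k/|s|$.

Now write $e^{zQ}=(2\pi i)^{-1}\int e^{zs}(sI-Q)^{-1}ds$. The contour consists of the rays $\arg s=\pm\vartheta$ with $|s|\ge1/|z|$, joined by the arc $|s|=1/|z|$ through the positive axis. On the arc, $|e^{zs}|\le e$. On the rays, $|e^{zs}|\le e^{-|zs|\sin(\eta/2)}$. The integral is therefore bounded by a constant depending only on $k$. ∎

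### A.2 Realizing analytic functions by cycles

*Proof of Theorem 4.2(ii).* For $\operatorname{Re}w\ge0$ we have $|\psi(w)|\le16(|w|+1/|w|)^{-2}$ and $|w\psi'(w)|\le2|\psi(w)|$. So $g$ is analytic in the open sector and continuous on its closure. It vanishes at 0 and is $O(|z|^{-k})$ at infinity.

Put $G(s)=g(se^{i\pi/k})$ for $s>0$, and $G(s)=0$ for $s\le0$. With $y=s^{k/2}$, condition (2) gives

$$
|G(s)|\le\frac{16}{(y+1/y)^2},\qquad |sG'(s)|\le\frac{16kL}{y+1/y}.
$$

Since $k\ge2$ and $G(0)=0$, the function $G$ is integrable and absolutely continuous on $\mathbb R$, with $\|G\|_2\le C_k$ and $\|G'\|_2\le C_kL$.

Let $\phi(r)=\pi^{-1}\int G(s)e^{irs}ds$. As in the Carlson–Beurling inequality, split at $r=L$ and apply the Cauchy–Schwarz and Plancherel theorems:

$$
A:=\int_0^\infty|\phi(r)|\,dr\le\sqrt L\,\|\phi\|_2+L^{-1/2}\|r\phi\|_2\le C_k\sqrt L .
$$

Choose $A_k\ge4$ large enough that $\kappa A\le1/2$.

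Put $\omega=ie^{-i\pi/k}$, so that $\operatorname{Re}\omega>0$. The two boundary rays contribute conjugate terms to Cauchy's formula. For $v>0$ this gives

$$
g(v)=\frac1\pi\operatorname{Im}\int_0^\infty\frac{G(s)e^{i\pi/k}}{v-se^{i\pi/k}}\,ds
=\frac1\pi\operatorname{Re}\int_0^\infty\frac{G(s)}{\omega v-is}\,ds
=\operatorname{Re}\int_0^\infty e^{-r\omega v}\phi(r)\,dr .
$$

The last step is Fubini's theorem. The identity between the outer terms extends to $v=0$ by continuity.

If $A=0$, take $c\equiv1/2$. Otherwise draw $r$ with density $|\phi|/A$, let $Q$ be the cycle with rate $r/(2h\sin(\pi/k))$, and set

$$
c(x)=\tfrac12+\kappa A\operatorname{Re}\big(\chi^{-x}\phi(r)/|\phi(r)|\big).
$$

This vector lies in $[0,1]^k$ and has average $1/2$. Because $1-\chi^{-1}=2\omega\sin(\pi/k)$, the vector $(\chi^{-x})_x$ is an eigenvector of $Q$ with eigenvalue $-r\omega/h$. Averaging over $r$ gives $\mathbb E(e^{uQ}c)_0=\frac12+\kappa g(u/h)$. ∎

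### A.3 The extremal function

Fix $h$ and $n$, and write $\sigma=\sigma_h(n)$. We identify the right half-plane with the unit disc through $\zeta=(w-1)/(w+1)$, so that $w=1$ is the center and $w_u$ corresponds to $x_u$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Hardy space $H^2$ of the disc. Its reproducing kernel at $x_u$ is $1/(1-x_u\zeta)$.

Define

$$
F=1-\sum_u\frac{\alpha_u}{1-x_u\zeta}.
$$

The equations for $\alpha$ say that $F(w_u)=\alpha_u/n_u$. Hence every $f\in H^2$ satisfies

$$
f(1)=\langle f,F\rangle+\sum_u\alpha_uf(w_u)=\langle f,F\rangle+\sum_un_uf(w_u)F(w_u). \tag{5}
$$

Taking $f=1$ shows that $F\ne0$. Taking $f=F$ gives

$$
\sigma^2=F(1)=\|F\|^2+\sum_u\alpha_u^2/n_u>0. \tag{6}
$$

**Lemma A.1.**

(i) If $f$ is analytic with $|f|\le1$ on the right half-plane, then $\sigma\ge|f(1)|\big(1+\sum_un_u|f(w_u)|^2\big)^{-1/2}$.

(ii) The real rational function $f_*=F/\sigma$ satisfies $|f_*|\le1$ on the closed right half-plane, $f_*(1)=\sigma$, and $\sum_un_uf_*(w_u)^2\le1$. It satisfies (2) with $L=66\log(e/\sigma)$.

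*Proof.* Part (i) follows from (5), (6) and the Cauchy–Schwarz inequality. In part (ii), the value at 1 and the bound on the sum follow from (6).

**Boundedness.** Put $p_u=n_uf_*(w_u)^2$. Apply (5) to $f=\zeta^jF$ for each $j\ge0$. This shows that, on the unit circle, the real function

$$
|f_*|^2+\sum_up_u\frac{1-x_u^2}{|\zeta-x_u|^2}
$$

has the same Fourier coefficients as the constant 1. It therefore equals 1, and $|f_*|\le1$ by the maximum principle.

In the variable $w$, this identity on the imaginary axis extends to an identity of rational functions:

$$
f_*(w)f_*(-w)=1-\sum_up_uw_u\frac{1-w^2}{w_u^2-w^2}
=\text{const}+\sum_u\frac{p_uw_u(1-w_u^2)}{w^2-w_u^2}. \tag{7}
$$

**Location of the zeros.** List the points $w_u\ne1$ with $\alpha_u\neq0$ as $y_1<\dots<y_d$. Then $f_*=q(w)/\prod_j(w+y_j)$ for a polynomial $q$ of degree at most $d$.

Let $J$ be the set of $j<d$ such that $y_j$ and $y_{j+1}$ lie on the same side of 1. Then $|J|\ge d-2$. For $j\in J$, the two corresponding numerators in (7) are nonzero and have the same sign. So (7) vanishes at some $\xi_j\in(y_j,y_{j+1})$, and $q$ vanishes at $\xi_j$ or at $-\xi_j$. Let $J_+\subset J$ collect the indices with $q(\xi_j)=0$. We obtain $f_*=q_0EB$, where $\deg q_0\le2$ and

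$$
E(w)=\frac{\prod_{j\in J}(w+\xi_j)}{\prod_{j\le d}(w+y_j)},\qquad B(w)=\prod_{j\in J_+}\frac{w-\xi_j}{w+\xi_j}.
$$

**The factors $E$ and $q_0$.** The intervals $(y_j,\xi_j)$ are disjoint, and at most two poles of $E$ are unpaired. For $y>0$ it follows that

$$
\Big|\frac{yE'(iy)}{E(iy)}\Big|\le2+y\sum_{j\in J}\int_{y_j}^{\xi_j}\frac{ds}{s^2+y^2}\le2+\frac\pi2<4 .
$$

So $|E|$ varies by a factor of at most 16 on the segment $i[y,2y]$. Since $|q_0E|=|f_*|\le1$ there, we have $|q_0|\le16/|E(iy)|$ on that segment. Markov's inequality gives $|yq_0'(iy)E(iy)|\le128$.

**The factor $B$.** The maximum principle gives $|q_0E|\le1$ in the half-plane, so $\sigma\le|B(1)|$. Therefore

$$
\sum_{j\in J_+}\frac{2\xi_j}{1+\xi_j^2}\le\sum_{j\in J_+}\log\Big|\frac{1+\xi_j}{1-\xi_j}\Big|\le\log\frac1\sigma .
$$

Also,

$$
|yB'(iy)|\le\sum_{j\in J_+}\frac{2y\xi_j}{y^2+\xi_j^2}\le\Big(y+\frac1y\Big)\sum_{j\in J_+}\frac{2\xi_j}{1+\xi_j^2}. \tag{8}
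$$

The product rule now yields

$$
|yf_*'(iy)|\le132+(y+1/y)\log(1/\sigma)\le66\,(y+1/y)\log(e/\sigma). \qquad ∎
$$

### A.4 Minimax error of a design

*Proof of Theorem 4.1(b).* Fix $a,b$, and use the notation of Appendix A.3 with $n=n^a$.

**Bias.** The mean of (1) is $\frac12+\sum_u\alpha_u(m_{ab}(u)-\frac12)$. For a single type with $P_a=e^Q$, consider

$$
f(w)=\nu\,\exp(hw^{2/k}Q)\,(c_b-\tfrac12\mathbf 1).
$$

By Theorem 4.2(i), it is analytic and bounded by $M_k/2$ on the right half-plane. By (5),

$$
\Big|f(1)-\sum_u\alpha_uf(w_u)\Big|\le\tfrac12M_k\|F\|.
$$

This inequality involves only finitely many powers of $P_a$, so it extends to $\mathcal P_k$ by continuity. Averaging over types bounds the bias by $M_k\|F\|/2$.

**Variance.** People contribute independently. If $b\ne a$, each person contributes to at most one $u$, and the variance is at most $\frac14\sum_u\alpha_u^2/n_u$.

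If $b=a$, the indicators in (1) are nested, and the variance is at most

$$
\frac14\sum_{u,v}\frac{|\alpha_u\alpha_v|}{\bar n^a_{\min(u,v)}}.
$$

Put $s_u=\sum_{v\ge u}n_v$. We have $\bar n^a_u\ge s_{u+1}$ and $\bar n^a_u\ge\beta n_u$, so $\bar n^a_u\ge\beta s_u/2$. Apply Hardy's inequality to the function equal to $|\alpha_u|/n_u$ on $(s_{u+1},s_u]$. The variance is then at most

$$
\frac1{2\beta}\sum_{u,v}\frac{|\alpha_u\alpha_v|}{\max(s_u,s_v)}\le\frac2\beta\sum_u\frac{\alpha_u^2}{n_u}.
$$

By (6), each $\hat m_{ab}(h)$ has root mean squared error at most $\max\{M_k/2,\sqrt{2/\beta}\}\,\sigma_h(n^a)$. Each effect is a difference of two such terms. ∎

*Proof of Theorem 4.1(a).* Fix $a$, let $b=1-a$, and put $\sigma=\sigma_h(n^a)$. Apply Theorem 4.2(ii) to the function $f_*$ of Lemma A.1. Since $0\le\psi\le1$ on the positive axis and $\psi(1)=1$, we obtain

$$
g(0)=0,\qquad g(1)=\sigma,\qquad \sum_un^a_u\,g(u/h)^2\le1,\qquad \kappa=\frac{c_k}{\sqrt{\log(e/\sigma)}}\le\frac14 .
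$$

**The alternative population.** Each person draws $(Q,c)$ and starts in state 0. Set $P_a=e^Q$, $c_a\equiv1/2$ and $c_b=c$. Let $P_b$ be the matrix $U$ with all entries $1/k$. It belongs to $\mathcal P_k$, being the limit of $e^{s(U-I)}$. This defines a hidden Markov population.

Outcomes under assignment $a$ are independent fair coins and reveal nothing. If a person first receives $b$ at decision $u+1$, that outcome has conditional mean $\frac12+\kappa g(u/h)$. The state is then redrawn uniformly, independently of everything else. The cycle preserves the uniform distribution at every speed, and $c$ has average $1/2$. Hence every later outcome is a fair coin given the observed past, including outcomes at later assignments of $b$.

**Testing.** For $|x|\le1/4$, the Kullback–Leibler divergence from Bernoulli$(\frac12)$ to Bernoulli$(\frac12+x)$ is $-\frac12\log(1-4x^2)\le4x^2$. The assignment rule is the same under both populations. By the chain rule, the divergence from the null law of the whole trial to its alternative law is at most

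$$
4\kappa^2\sum_un^a_u\,g(u/h)^2\le\tfrac14 .
$$

By Pinsker's inequality, the total variation distance is below $1/2$. Suppose a parameter differs by $D$ between the two populations. Le Cam's two-point bound shows that every estimator of it has mean squared error at least $D^2/8$ under one of them.

All effects vanish under the null. Under the alternative, $m_{ab}(h)=\frac12+\kappa\sigma$, and the other three means at $h$ equal $1/2$. So $\lambda_t=\kappa\sigma$ if $a=1$, and $\delta_t=-\Delta_t=\kappa\sigma$ if $a=0$. This proves the first three bounds.

**The global effect.** Repeat the construction with $\bar n^a$ in place of $n^a$, and with $c_a=c$ and $c_b\equiv1/2$. Let the outcomes be independent Bernoulli variables with the population means given by Assumption 3.1. These means are $\frac12+\kappa g(u/h)$ on the history consisting of $u+1$ copies of $a$, and $\frac12$ on every other history. The divergence is at most $4\kappa^2\sum_u\bar n^a_ug(u/h)^2\le1/4$, while $|\tau_t|=\kappa\sigma_h(\bar n^a)$. The same testing bound applies. ∎

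### A.5 Double wedge designs

Theorem 4.1(a) has the following consequence:

$$
R_{h+1}\le\varepsilon\le1\quad\Longrightarrow\quad\sigma_h^*\le C_k\,\varepsilon\sqrt{\log(e/\varepsilon)}. \tag{9}
$$

This is clear if $\sigma_h^*\le\varepsilon$. Otherwise $\log(e/\sigma_h^*)\le\log(e/\varepsilon)$, and we rearrange the lower bound. Lemma A.1(ii) also gives

$$
\sigma_h(n)^2\le1/n_h. \tag{10}
$$

*Proof of Corollary 5.1.* With probability $n^a_u/(2N)$, give a person $u$ assignments of $a$ followed by $1-a$ throughout. These probabilities total at most $1/2$. Divide the remainder equally between the two constant schedules. The resulting design is $\frac12$-regular, with switch counts $n^a/2$.

Applying Lemma A.1(i) for $n^a$ to the extremal function for $n^a/2$ gives $\sigma_h(n^a/2)\le\sqrt3\,\sigma_h(n^a)$. Now use Theorem 4.1(b) and (9), noting that $R_t\le1$. ∎

*Proof of Theorem 5.1(a).* The design is 1-regular. Its switch counts are $n_u=N/(4uH)$, where $H=\sum_{u<T}1/u\le1+\log T$. Fix $h\le T-1$ and an integer $d\ge1$, and put $s=\sin(\pi/k)$.

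If $h<8d^2/s$, then (10) gives $\sigma^2\le32d^2H/(sN)$.

Suppose instead that $h\ge8d^2/s$. The function $f_*(z^{k/2})$ is analytic and bounded by 1 on the disc $|z-1|<s$. Its Taylor polynomial $q$ of degree $d$ at 1 approximates it within $2^{-d}$ on $J=[1-s/2,1]$. Let $M=\max_J|q|$, so that $M\ge q(1)=\sigma$.

By Markov's inequality, $|q|\ge M/2$ on a subinterval of $J$ of length $s/(8d^2)$. This subinterval contains at least $hs/(16d^2)$ points $u/h$, and each has $n_u\ge N/(4hH)$. Lemma A.1(ii) gives

$$
(M/2-2^{-d})_+^2\,\frac{sN}{64d^2H}\le1 .
$$

In both cases, $\sigma\le2^{1-d}+16d\sqrt{H/(sN)}$. Choose $d=\lceil\log_2(C_k/\varepsilon)\rceil$ and apply Theorem 4.1(b). ∎

*Proof of Theorem 5.1(b).* The function $f(w)=2w/(1+w)^2$ is bounded by 1 on the half-plane. It satisfies $f(1)=1/2$ and

$$
f(w_u)\le2\min(u/h,h/u). \tag{11}
$$

Let $h$ range over the powers of two in $[1,T-1]$, of which there are at least $\log_2T$. For each fixed $u$, the sum of $f(w_u)^2$ over these $h$ is at most 11. Since $\sum_un^1_u\le N$, some $h$ has $\sum_un^1_uf(w_u)^2\le11N/\log_2T$. Lemma A.1(i) gives

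$$
(\sigma_h^*)^2\ge(4+44N/\log_2T)^{-1}.
$$

Comparison with (9) proves the claim for small $\varepsilon$. ∎

### A.6 Alternative designs and forecasting

We use $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$, and $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$.

**Lemma A.2.** Let $1\le d\le V$ be integers with $2V\le h$. If $n_u\ge n_*>0$ for $V<u\le2V$, then

$$
\sigma_h(n)\le\exp\big(-2d(V/h)^{k/2}\big)+e^{5d}(n_*V)^{-1/2}.
$$

*Proof.* Put $l=\lfloor V/d\rfloor\ge V/(2d)$. The integers in $(V,2V]$ contain $l$ disjoint arithmetic progressions of length $d$ and step $l$. By Lemma A.1(ii), one of them, $u_1<\dots<u_d$, satisfies

$$
|f_*(w_{u_j})|\le\eta:=\sqrt{2d/(n_*V)}\qquad\text{for all }j.
$$

Let $B(w)=\prod_j(w-w_{u_j})/(w+w_{u_j})$, and let $B_j$ be the same product without factor $j$. Since $k\ge2$,

$$
|B_j(w_{u_j})|\ge\prod_{i\ne j}\frac{|u_i-u_j|}{u_i+u_j}\ge\frac{(j-1)!\,(d-j)!}{(8d)^{d-1}}\ge\frac{(d-1)!}{(16d)^{d-1}}\ge16\,(16e)^{-d}.
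$$

So the interpolant $f_0=\sum_jf_*(w_{u_j})B_j/B_j(w_{u_j})$ is bounded on the half-plane by $D=d\eta(16e)^d/16$. The difference $f_*-f_0$ is divisible by $B$, and the maximum principle gives

$$
\sigma=f_*(1)\le D+(1+D)|B(1)|\le|B(1)|+2D .
$$

Finally, $|B(1)|\le\exp(-2d(V/h)^{k/2})$ and $2D\le e^{5d}(n_*V)^{-1/2}$. ∎

*Proof of Theorem 6.1.* Put $p_-=\min(p,1-p)$ and $p_+=1-p_-$. The design is $(p_-/p_+)$-regular. Both $n^a_u$ and $\bar n^a_u$ lie between $Np_-^{u+1}$ and $Np_+^u$.

(a) Let $h=T-1$ and $d=\lfloor h^{k/(k+2)}\rfloor$. Take $T$ large enough that $d\le h/4$, and put

$$
B(w)=\prod_{j=1}^d\frac{w-w_j}{w+w_j}.
$$

We have $\sum_{j\le d}w_j\le d(d/h)^{k/2}\le1$. Hence $B(w_u)\ge\exp(-3\cdot2^{k/2})$ for $h/2\le u\le h$.

For suitable $c_p$ and large $T$, the hypothesis implies $N\le(1-p_+)p_+^{-d}$. Then

$$
\sum_uNp_+^uB(w_u)^2\le\sum_{u>d}Np_+^u\le1 .
$$

By Lemma A.1(i), the indices of all four vectors $n^a,\bar n^a$ are at least $B(1)/\sqrt2$. Theorem 4.1(a) gives the claim for the four effects.

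For the averaged effect, the computation in (8) shows that $B$ satisfies (2) with $L=2$. Use $B$ in place of $f_*$ in the last construction of Appendix A.4, with $a=1$. The divergence is again at most $1/4$. The effect $\tau_{u+1}=\kappa g(u/h)$ is zero for $u\le d$, positive for $u>d$, and at least $c_k$ for $h/2\le u\le h$. Its average is therefore at least $c_k$, and the testing bound applies.

(b) Let $d=V=\lceil AT^{k/(k+2)}\rceil$. Use Lemma A.2 when $2d\le h\le T-1$, and (10) for the remaining $h\le T-1$. In either case,

$$
\sigma_h^*\le\exp(-2A^{1+k/2})+e^{5d}\big(Np_-^{2d+1}\big)^{-1/2}.
$$

Choose $A$ large in terms of $k,p,\varepsilon$, and then take $\log N$ to be a large multiple of $d$. Theorem 4.1(b) completes the proof. ∎

*Proof of Proposition 6.1.* For (a), apply Lemma A.1(i) to $\prod_j(w-w_{u_j})/(w+w_{u_j})$, which vanishes on the supports of $n^0$ and $n^1$. If $d=0$, the index is 1. If $d=1$ and $T\ge5$, one of $h=1$ and $h=T-1$ differs from $u_1$ by a factor of at least 2, and $\tanh(\frac12\log2)=1/3$.

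For (b), the design is 1-regular with $n_u=N/(4(T-1))$, so the upper bound is (10). For the lower bound, use the function in (11) with $h=1$. It satisfies $\sum_un_uf(w_u)^2\le2N/(T-1)$, and Lemma A.1(i) applies. ∎

*Proof of Theorem 6.2.* Put $W=(T/h)^{k/2}\le1/2$. Every observed exposure has $w_u\le W$.

For the lower bound, apply Lemma A.1(i) to two functions.

- The function $\exp(-W\log N/(2w))$ has square at most $1/N$ at each $w_u$. It gives $\sigma_h^*\ge N^{-W/2}/\sqrt2$.
- The function $\prod_{u<T}(w-w_u)/(w+w_u)$ vanishes at each $w_u$. It gives $\sigma_h^*\ge e^{-3WT}$.

Together these give $\sigma_h^*\ge e^{-3I}/\sqrt2$. Since $\Psi(\sigma)\ge\sigma^{3/2}$, Theorem 4.1(a) yields $R_{h+1}\ge c_ke^{-5I}$.

For the upper bound, take $V=\lfloor(T-1)/2\rfloor\ge T/4$ and $d=\min\{V,\lfloor(\log N)/20\rfloor\}$. The uniform double wedge has $n_*V\ge N/16$, and $\sqrt N\ge e^{10d}$. Lemma A.2 gives

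$$
\sigma_h^*\le\exp\big(-2d(V/h)^{k/2}\big)+4e^{-5d},
$$

which is also trivially true if $d=0$. Since $d\ge\min\{T,\log N\}/20-1$, the right side is at most $C_ke^{-c_kI}$. Theorem 4.1(b) gives the upper bound. The best attainable error therefore tends to zero if and only if $I\to\infty$, which is the stated condition on $h$. ∎
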